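\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\tuple}[1]{\langle #1\rangle}
\newcommand{\ax}[1]{\mathsf{#1}}
\newcommand{\HK}{\mathsf{H}\mathbf{K}}
\newcommand{\EL}{\mathsf{E}\Lambda}
\newcommand{\SL}{\mathsf{S}\Lambda}
\newcommand{\agt}{\mathtt{agt}}
\newcommand{\obj}{\mathtt{obj}}
\newcommand{\rk}{\mathrm{rk}}
\newcommand{\en}{\mathrm{end}}
\newcommand{\sh}{\mathit{sh}}

\title{Schematic Completeness for Term-modal Logics\\ with Equality and Non-rigid Terms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine which formulas of two-sorted, constant-domain term-modal logic with equality and non-rigid constants and function symbols are \emph{schematically valid}, that is, remain valid when arbitrary formulas are substituted for their relation symbols. We treat every class of frames given by a combination of seriality, reflexivity, symmetry, transitivity and Euclideanness. The schematic validities are axiomatized by adding to the system of Liberman et al.\ (2020) the corresponding modal axioms, three equality axioms and one invariance rule, and a formula is schematically valid exactly when one instance of polynomial size is valid. The rule cannot be replaced by finitely many axiom schemes. The axiomatization carries over to ordinary one-sorted first-order modal logic, where the rule can be so replaced exactly when transitivity or Euclideanness is required. Finally, in the two-sorted language, if each agent is further required to consider at most two worlds possible, then validity stays recursively enumerable but schematic validity becomes $\Pi^0_2$-complete.
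\end{abstract}

\section{Introduction}

In this paper, we axiomatize the part of term-modal logic with equality and non-rigid terms that is closed under uniform substitution. Term-modal logic \cite{FTV} has an operator $K_t$ for each term $t$ denoting an agent. We work with the two-sorted, constant-domain version of Liberman et al.~\cite{LAR}. Sawasaki~\cite{Saw24} showed that their Hilbert-style system $\HK$ does not prove the valid formula
\begin{equation}\label{eq:saw}
x=c\to(P(x)\to P(c)),
\end{equation}
and he later extended this result to several expansions of $\HK$ \cite{Saw25}.

The validity of \eqref{eq:saw} depends on $P$ being atomic. If $P(z)$ abbreviates $K_yQ(z)$, we get the classical failure of substitutivity in modal contexts \cite{Quine}. The axioms of $\HK$, by contrast, make no difference between $P(z)$ and a compound formula. It is therefore natural to measure $\HK$ against the \emph{schematically valid} formulas, those which remain valid whatever their relation symbols abbreviate. These are the laws that may be applied to defined predicates without unfolding the definitions. What must be added to $\HK$ to prove all of them?

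One might expect that it is enough to allow the replacement of equals inside equations and inside the indices of modal operators. It is not. A modal context cannot separate $x$ from $c$ when $x=c$ holds at a world without successors. Nor can it separate $f^m(x)$ from $f^{m+m!}(x)$ when $f$ acts on a set of at most $m$ elements. So the answer involves both the shape of the frame and the identities that hold in all algebras of a given finite size.

We prove that a single rule accounts for all such laws. Write $\Box\chi$ for ``every agent knows $\chi$.'' The rule is
\[
\text{from }\ \chi\to s=t\ \text{ and }\ \chi\to\Box\chi,\ \text{ infer }\ \chi\to(\varphi(s/z)\to\varphi(t/z)).
\]
Our results assume a signature with infinitely many symbols of every type. They hold for every combination of the frame conditions corresponding to $\ax D$, $\ax T$, $\ax B$, $\ax 4$ and $\ax 5$.
\begin{enumerate}
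\item $\HK$ with the relevant modal axioms, three equality axioms and this rule proves exactly the schematic validities. Moreover, schematic validity reduces in polynomial time to validity (Theorem~\ref{thm:main}).
\item Finitely many axiom schemes cannot replace the rule (Theorem~\ref{thm:nfa}). In the ordinary one-sorted modal language the first result still holds, and finitely many schemes suffice exactly when $\ax 4$ or $\ax 5$ is present (Theorem~\ref{thm:foml}).
\item If, in the two-sorted language, we also require that every world have at most two successors for each agent, then schematic validity is $\Pi^0_2$-complete (Theorem~\ref{thm:pi}). Thus the axiomatizability in the first result does not follow merely from that of ordinary validity.
\end{enumerate}

Schematic validity has been studied for several propositional logics. Holliday et al.~\cite{HHI} axiomatized it for public announcement logic, and Ciardelli and Roelofsen~\cite{CR} identified it with Medvedev's logic in the case of inquisitive logic. In first-order modal logic, Kracht and Kutz~\cite{KK} study logics with and without closure under substitution for relation symbols, and obtain completeness by generalizing the semantics. Bressan~\cite{Bressan} and Belnap and M\"uller~\cite{BM} take predication to be intensional from the start, over $\mathbf{S5}$, so that replacement requires necessary identity. That is the form to which our rule reduces in one-sorted $\mathbf{S5}$. Closest in motivation are Doligez et al.~\cite{Dol}, who observe that definitions can hide failures of Leibniz's law and give a sound abstraction method for reasoning without unfolding them. For recent work on ordinary validity with non-rigid constants, see Artale et al.~\cite{Art}. We know of no earlier axiomatization of the schematic validities of the standard semantics with non-rigid terms.

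Section~\ref{sec:syntax} fixes the language and introduces our system $\SL$. Section~\ref{sec:complete} proves its completeness by way of auxiliary models that develop the idea of Sawasaki's non-standard semantics. Section~\ref{sec:limits} contains the results on finite and recursive axiomatizability.

\section{Syntax, Semantics and the Hilbert-style System $\SL$}
\label{sec:syntax}

We use the language of \cite{LAR} as amended in \cite{Saw24}. Every term has one of the two \emph{sorts} $\agt$ and $\obj$. A non-logical symbol that accepts arguments of both sorts is regarded as a finite family of symbols, one for each choice of argument sorts. We fix an effectively given signature with countably infinitely many variables, constants, function symbols and relation symbols of every type. Equality is not counted as a relation symbol.

\begin{definition}[Language]
Formulas are given by
\[
\varphi ::= P(t_1,\dots,t_k)\mid s=t\mid\neg\varphi\mid\varphi\land\varphi\mid K_r\varphi\mid\forall x\varphi,
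\]
where $t_1,\dots,t_k$ have the sorts required by $P$, the terms $s,t$ have any sorts, and $r$ has sort $\agt$.
\end{definition}

The other connectives are defined as usual, with $\bot:=\neg\forall x(x=x)$. We identify formulas that differ only in the names of bound variables. The notation $\varphi(t/z)$ presupposes that $t$ and $z$ have the same sort. This substitution avoids capture and also acts on the indices of modal operators. The \emph{modal depth} $\mathrm{md}(\varphi)$ is the greatest nesting of modal operators in $\varphi$, and the \emph{length} of a term is its number of subterm occurrences. We put
\[
\Box\varphi:=\forall xK_x\varphi\quad(x\text{ of sort $\agt$, not free in }\varphi),\qquad
\Box^{\le n}\varphi:=\varphi\land\Box\varphi\land\dots\land\Box^n\varphi .
\]

\begin{definition}[Frame and Model, \cite{LAR}]
A \emph{frame} $\tuple{D,W,R}$ consists of a disjoint union $D=D_\agt\sqcup D_\obj$ of non-empty sets, a non-empty set $W$ of worlds, and a relation $R_i\subseteq W\times W$ for each $i\in D_\agt$. An \emph{algebra} on $D$ is a sort-respecting interpretation of all constants and function symbols. A \emph{model} assigns to each world $w$ of a frame an algebra $A_w$ on $D$ and, for each relation symbol $P$, a relation $I(P,w)$ on $D$ of the appropriate sorts.
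\end{definition}

A \emph{valuation} $v$ is a sort-preserving map from variables to $D$. The value of a term at $w$ is computed in $A_w$ from $v$. Satisfaction $M,w\models_v\varphi$ is classical for atoms, connectives and quantifiers. The formula $K_t\varphi$ holds at $w$ iff $\varphi$ holds at all $u$ with $wR_iu$, where $i$ is the value of $t$ at $w$. A formula is \emph{true in} $M$ if it holds at all worlds under all valuations, and \emph{valid} over a class of frames if it is true in all models on them.

A \emph{path} from $w_0$ of length $l\ge0$ is a sequence $p=(w_0,i_1,w_1,\dots,i_l,w_l)$ with $w_{k-1}R_{i_k}w_k$ for $1\le k\le l$. We write $\en(p)=w_l$ and say that $w_l$ is \emph{reachable} from $w_0$ in $l$ steps. Thus $\Box^{\le n}\varphi$ says that $\varphi$ holds at all worlds reachable in at most $n$ steps.

Throughout, $\Lambda$ is any subset of $\{\ax D,\ax T,\ax B,\ax 4,\ax 5\}$. These names stand for seriality, reflexivity, symmetry, transitivity and Euclideanness, respectively. A \emph{$\Lambda$-frame} is a frame in which every $R_i$ has the properties named in $\Lambda$.

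\begin{definition}[Schematic Validity]
A \emph{substitution} $\sigma$ assigns to each of finitely many relation symbols $P$ a formula $\psi_P(\bar z)$, whose free variables are among distinct variables $\bar z$ matching the argument sorts of $P$. The formula $\sigma\varphi$ results from $\varphi$ by replacing each $P(\bar t)$ with $\psi_P(\bar t/\bar z)$. We call $\varphi$ \emph{schematically valid} over a class of frames if $\sigma\varphi$ is valid over it for every $\sigma$.
\end{definition}

\begin{definition}[The Systems $\EL$ and $\SL$]
The system $\EL$ consists of $\HK$, the modal axioms named in $\Lambda$, and the equality axioms $\ax{EX}$, $\ax{RE}$ and $\ax{RI}$ of Table~\ref{tab:sys}. The system $\SL$ is $\EL$ with the rule $\ax{INV}$.
\end{definition}

\begin{table}[htb]
\centering\small
\begin{tabular}{llll}
\toprule
\multicolumn{4}{l}{\textbf{The system $\HK$}: all propositional tautologies, and}\\
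$\ax{UE}$ & $\forall x\varphi\to\varphi(y/x)$ & $\ax K$ & $K_t(\varphi\to\psi)\to(K_t\varphi\to K_t\psi)$\\
$\ax{Id}$ & $t=t$ & $\ax{BF}$ & $\forall xK_t\varphi\to K_t\forall x\varphi$ \ ($x$ not in $t$)\\
$\ax{PS}$ & $x=y\to(\varphi(x/z)\to\varphi(y/z))$ & $\ax{KNI}$ & $x\ne y\to K_t\,x\ne y$\\
$\exists\ax{Id}$ & $c=c\to\exists x(x=c)$ \ (same sort) & $\ax{DD}$ & $x\ne y$ \ (different sorts)\\
$\ax{MP}$ & from $\varphi$ and $\varphi\to\psi$, infer $\psi$ & $\ax{KG}$ & from $\varphi$, infer $K_t\varphi$\\
$\ax{UG}$ & \multicolumn{3}{l}{from $\varphi\to\psi$, infer $\varphi\to\forall x\psi$ \ ($x$ not free in $\varphi$)}\\
\midrule
\multicolumn{4}{l}{\textbf{Modal axioms}}\\
$\ax D$ & $\neg K_x\bot$ & $\ax 4$ & $K_x\varphi\to K_xK_x\varphi$\\
$\ax T$ & $K_x\varphi\to\varphi$ & $\ax 5$ & $\neg K_x\varphi\to K_x\neg K_x\varphi$\\
$\ax B$ & $\varphi\to K_x\neg K_x\neg\varphi$ & &\\
\midrule
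\multicolumn{4}{l}{\textbf{Equality axioms}}\\
$\ax{EX}$ & \multicolumn{3}{l}{$\exists x(x=t)$ \ ($x$ has the sort of $t$ and is not in $t$)}\\
$\ax{RE}$ & \multicolumn{3}{l}{$s=t\to(\alpha(s/z)\to\alpha(t/z))$ \ ($\alpha$ an equation)}\\
$\ax{RI}$ & \multicolumn{3}{l}{$s=t\to(K_s\varphi\to K_t\varphi)$}\\
\midrule
\multicolumn{4}{l}{\textbf{Invariance rule}}\\
$\ax{INV}$ & \multicolumn{3}{l}{from $\chi\to s=t$ and $\chi\to\Box\chi$, infer $\chi\to(\varphi(s/z)\to\varphi(t/z))$}\\
\bottomrule
\end{tabular}
\caption{Axioms and rules}
\label{tab:sys}
\end{table}

The premises of $\ax{INV}$ are modelled on the induction rule for common knowledge \cite{FHMV}. They ensure that $s=t$ is common knowledge wherever $\chi$ holds, although the language has no operator to say so.

\begin{proposition}\label{prop:local}
If $M$ is a model, $\mathrm{md}(\varphi)\le n$ and $M,w\models_v\Box^{\le n}s=t$, then $M,w\models_v\varphi(s/z)\leftrightarrow\varphi(t/z)$.
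\end{proposition}

\begin{proof}
We use induction on $\varphi$, with bound variables chosen distinct from $z$ and from the variables of $s,t$. For every term $r$, the terms $r(s/z)$ and $r(t/z)$ have the same value at $w$. This settles the atomic case. It also shows that the two versions of $K_r\psi$ refer to the same successors of $w$, and at these $\Box^{\le n-1}s=t$ holds. The remaining cases are immediate.
\end{proof}

\begin{proposition}[Soundness]\label{prop:sound}
Every theorem of $\SL$ is schematically valid over the $\Lambda$-frames.
\end{proposition}

\begin{proof}
The axioms of $\EL$ are valid and its rules preserve validity, by the usual verifications. If the premises of $\ax{INV}$ are valid and $\chi$ holds at $w$, then $\chi$, and hence $s=t$, holds at every world reachable from $w$. So the conclusion is valid by Proposition~\ref{prop:local}. Thus all theorems are valid.

A substitution $\sigma$ fixes equations and introduces no free variables. It commutes with connectives, quantifiers, modal operators and the operations $(t/z)$. Hence it turns a proof of $\varphi$ into a proof of $\sigma\varphi$.
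\end{proof}

\begin{example}\label{ex:laws}
By Proposition~\ref{prop:local}, the formula $(\Box\bot\land x=c)\to(P(x)\to P(c))$ is schematically valid over all frames. So is, for each $m\ge1$,
\[
\varepsilon_m:=\Big(\exists y_1\dots\exists y_m\forall y\bigvee_{k=1}^m y=y_k\Big)\to\big(P(f^m(x))\to P(f^{m+m!}(x))\big),
\]
where all terms have sort $\obj$. Indeed, under a map on a set of at most $m$ elements, every point enters within $m$ steps a cycle whose length divides $m!$. The antecedent therefore makes the two terms equal at every world.
\end{example}

\section{Schematic Completeness of the Hilbert-style System $\SL$}
\label{sec:complete}

In this section, we refute a substitution instance of every formula that is unprovable in $\SL$. We first refute the formula itself in an auxiliary model whose relation symbols apply to terms instead of their values. We then simulate these relations by modal formulas in an ordinary model.

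A \emph{$D$-term} is a variable-free term built from constants, function symbols and elements of $D$, each element serving as a name of itself. We write $t^v$ for the $D$-term obtained from $t$ by replacing each variable $x$ with $v(x)$. We write $a\equiv b$ if the $D$-terms $a$ and $b$ have the same value in every algebra on $D$.

\begin{definition}[Opaque Model]
An \emph{opaque model} $N$ assigns to each world $w$ of a frame an algebra $A_w$ on $D$ and, for each relation symbol $P$, a set $V(P,w)$ of tuples of $D$-terms of the appropriate sorts. Satisfaction and truth are defined as for models, except that
\[
N,w\models_vP(\bar t)\quad\text{iff}\quad\bar t^{\,v}\in V(P,w).
\]
An \emph{opaque $\Lambda$-model} is an opaque model on a $\Lambda$-frame.
\end{definition}

Since $t(y/x)^v=t^{v[x\mapsto v(y)]}$, an induction shows that $\varphi(y/x)$ holds under $v$ iff $\varphi$ holds under $v[x\mapsto v(y)]$. This gives $\ax{UE}$ and $\ax{PS}$. The other axioms and rules of $\EL$ are verified as for models, because equations and indices keep their meaning. So \emph{every theorem of $\EL$ is true in every opaque $\Lambda$-model}.

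\begin{remark}
The idea of detaching the role of $c$ in $P(c)$ from its role in $x=c$ is Sawasaki's \cite{Saw24}. His non-standard models are not general enough for our purpose. They evaluate both iterates of $f$ in $\varepsilon_m$ by the same function, so they validate $\varepsilon_m$. An opaque model with $m$ objects and $V(P,w)=\{f^m(d)\}$ refutes it. In particular, $\HK$ is also incomplete for the non-standard semantics.
\end{remark}

The next proof is the standard Henkin construction for logics with the Barcan formula, due to Thomason \cite{Thomason}; see also \cite[Ch.~14]{HC}.

\begin{proposition}\label{prop:henkin}
Let $L$ be a set of formulas that contains the axioms of $\EL$ and is closed under $\ax{MP}$, $\ax{KG}$ and $\ax{UG}$. If $\varphi\notin L$, then there is an opaque $\Lambda$-model in which every member of $L$ is true and $\varphi$ is not.
\end{proposition}

\begin{proof}
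Call a maximal $L$-consistent set \emph{saturated} if for each formula $\forall z\eta$ it contains $\eta(y/z)\to\forall z\eta$ for some variable $y$. By $\ax{UE}$, such a set contains $\forall z\eta$ iff it contains all $\eta(y/z)$. Adding these implications one at a time with fresh variables $y$, we obtain a saturated $\Gamma_0$ containing $\neg\varphi$. For saturated $\Gamma$, put $\Gamma^x=\{\gamma\mid K_x\gamma\in\Gamma\}$. We need the following fact.
\begin{equation}\label{eq:succ}
\text{If $K_x\psi\notin\Gamma$, then some saturated set includes $\Gamma^x\cup\{\neg\psi\}$.}
\end{equation}
By $\ax K$ and $\ax{KG}$, the set $\Gamma^x\cup\{\gamma\}$ is consistent iff $K_x\neg\gamma\notin\Gamma$. Suppose it is consistent, and consider $\forall z\eta$, with $z$ distinct from $x$ and not free in $\gamma$. If no $\eta(y/z)\to\forall z\eta$ could be added consistently, $\Gamma$ would contain $K_x(\gamma\to\neg\forall z\eta)$ and every $K_x(\gamma\to\eta(y/z))$. Saturation and $\ax{BF}$ would give $K_x(\gamma\to\forall z\eta)\in\Gamma$, and so $K_x\neg\gamma\in\Gamma$, a contradiction. Starting from $\gamma=\neg\psi$, we can therefore treat all universal formulas in turn and then extend to a maximal consistent set. This proves \eqref{eq:succ}.

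Put $x\sim y$ iff $x=y\in\Gamma_0$. By $\ax{Id}$, $\ax{PS}$ and $\ax{DD}$, this is an equivalence relation that separates the sorts. Let $D$ be the set of classes $[x]$, and let $v(x)=[x]$. Let $W$ consist of the saturated sets that contain the same equations between variables as $\Gamma_0$. Put $\Gamma R_{[x]}\Delta$ iff $\Gamma^x\subseteq\Delta$, which is well defined by $\ax{PS}$. For $\Gamma\in W$, the set provided by \eqref{eq:succ} is again in $W$, by $\ax{KNI}$ and the theorem $y=y'\to K_x\,y=y'$ of $\HK$. The axioms in $\Lambda$ give each $R_{[x]}$ the corresponding properties, as in propositional modal logic.

By $\ax{Id}$ and $\ax{RE}$, equality between terms of the same sort is provably symmetric and transitive. Hence, by $\ax{EX}$ and saturation, for each term $t$ and each $\Gamma\in W$ the variables $y$ of the sort of $t$ with $y=t\in\Gamma$ form exactly one class, denoted $t_\Gamma$. Let $A_\Gamma$ interpret $c$ by $c_\Gamma$, and $f$ by the map $([x_1],\dots,[x_k])\mapsto f(x_1,\dots,x_k)_\Gamma$. This is well defined by $\ax{PS}$. An induction using $\ax{RE}$ shows that each term $t$ has the value $t_\Gamma$ at $\Gamma$ under $v$. Finally, put $V(P,\Gamma)=\{\bar t^{\,v}\mid P(\bar t)\in\Gamma\}$, and call the resulting opaque model $N$.

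We show that $N,\Gamma\models_v\psi$ iff $\psi\in\Gamma$, by induction on the number of logical operators in $\psi$. The Boolean cases are immediate.
\begin{itemize}
\item For $s=t$, take $x\in s_\Gamma$ and $y\in t_\Gamma$. By $\ax{RE}$, we have $s=t\in\Gamma$ iff $x=y\in\Gamma$ iff $s_\Gamma=t_\Gamma$.
\item For $P(\bar t)$, note that if $\bar s^{\,v}=\bar t^{\,v}$, then $\bar s$ and $\bar t$ differ only by $\sim$-equivalent variables at corresponding places. By $\ax{PS}$, we then have $P(\bar s)\in\Gamma$ iff $P(\bar t)\in\Gamma$.
\item For $\forall z\eta$, use saturation and the surjectivity of $v$.
\item For $K_t\eta$, take $x\in t_\Gamma$. By $\ax{RI}$, we have $K_t\eta\in\Gamma$ iff $K_x\eta\in\Gamma$. Now use \eqref{eq:succ}.
\end{itemize}
So $\varphi$ fails at $\Gamma_0$, and all members of $L$ hold everywhere under $v$. They hold under all valuations, since $v$ is onto $D$ and, by $\ax{UG}$ and $\ax{UE}$, the set $L$ is closed under substituting variables for free variables.
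\end{proof}

\begin{remark}
Ordinary validity is now routine to axiomatize. Add to $\EL$ the scheme $\ax{RE}$ for all atomic formulas $\alpha$. In an opaque model of this scheme, membership in $V(P,w)$ depends only on the values of the terms at $w$, so the opaque model is in effect a model. By Proposition~\ref{prop:henkin}, this system is complete for validity over the $\Lambda$-frames.
\end{remark}

A formula of modal depth $n$ says nothing about worlds more than $n$ steps away. We shall use such worlds to tell terms apart, so we must identify the worlds from which none of them can be reached. Under $\ax 4$ or $\ax 5$, several steps of one agent may collapse into one, and we measure paths accordingly.

\begin{definition}[Rank and Shallow World]
A \emph{block} of a path is a maximal non-empty run of consecutive steps by the same agent. The \emph{rank} $\rk(p)$ of a path $p$ is its number of blocks if $\Lambda$ contains $\ax 4$ or $\ax 5$, and its length otherwise. A world is \emph{$n$-shallow} if all paths from it have rank at most $n$.
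\end{definition}

Adding a step raises the rank by at most one, and a concatenation of two paths has at least the rank of either part.

\begin{proposition}\label{prop:shallow}
The following hold in $\Lambda$-frames.
\begin{enumerate}
\item If $w$ is not $n$-shallow, then some path from $w$ has rank $n+1$ and length at most $2n+2$.
\item If $w$ is $n$-shallow, then every world reachable from $w$ is $n$-shallow and is reachable from $w$ in at most $2n$ steps.
\item There is a sentence $\sh_n$ that holds exactly at the $n$-shallow worlds of every opaque $\Lambda$-model.
\end{enumerate}
\end{proposition}

\begin{proof}
If $\Lambda$ contains neither $\ax 4$ nor $\ax 5$, all three claims are clear, with $\sh_n:=\Box^{n+1}\bot$.

Otherwise $R_i^3\subseteq R_i^2$. This is obvious for transitive $R_i$. If $R_i$ is Euclidean and $w_0R_iw_1R_iw_2R_iw_3$, we obtain successively $w_1R_iw_1$, $w_2R_iw_1$ and $w_1R_iw_3$. So every block can be shortened to one or two steps without changing the endpoints or the rank of the path. With the observation preceding the proposition, this gives the first two claims. For the third, write $K_x^+\psi$ for $K_x\psi\land K_xK_x\psi$ and put
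\[
\sh_n:=\forall x_0\dots\forall x_n\Big(\bigwedge_{k<n}x_k\ne x_{k+1}\to K^+_{x_0}\cdots K^+_{x_n}\bot\Big).\qedhere
\]
\end{proof}

The next definition records two reasons for which terms cannot be told apart. They generalize the two laws of Example~\ref{ex:laws}.

\begin{definition}[Coherence]
For $D$-terms $a,b$ and a world $w$ of an opaque model $N$, write $a\approx^n_wb$ if
\begin{enumerate}
\item $a\equiv b$, or
\item $w$ is $n$-shallow and $a,b$ have the same value at every world reachable from $w$.
\end{enumerate}
Let $\varphi$ be a formula and $n=\mathrm{md}(\varphi)$. A \emph{$\varphi$-term} is a $D$-term $t^v$, where $t$ occurs in $\varphi$ and $v$ is any valuation. We call $N$ \emph{$\varphi$-coherent} if, for all $P$, $w$ and all tuples $\bar a,\bar b$ of $\varphi$-terms that are componentwise $\approx^n_w$-related, $\bar a\in V(P,w)$ iff $\bar b\in V(P,w)$.
\end{definition}

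\begin{proposition}\label{prop:inv}
Let $N$ be an opaque $\Lambda$-model and let $s^v\approx^n_wt^v$. Then there is a formula $\chi$ such that $N,w\models_v\chi$ and both $\chi\to s=t$ and $\chi\to\Box\chi$ are provable in $\EL$.
\end{proposition}

\begin{proof}
By Proposition~\ref{prop:henkin}, it is enough that the two implications be true in all opaque $\Lambda$-models. If the second clause for $\approx^n_w$ applies, take $\chi:=\sh_n\land\Box^{\le2n}s=t$. By Proposition~\ref{prop:shallow}, this says that the current world is $n$-shallow and that $s=t$ holds at all reachable worlds. This property passes to successors.

Now suppose $s^v\equiv t^v$, and let $m$ be the sum of the lengths of $s$ and $t$. Let $\chi$ be the conjunction of
\begin{itemize}
\item those formulas $x=y$ and $x\ne y$, for variables $x,y$ of $s$ or $t$, that hold under $v$;
\item for each sort $\tau$, a sentence of pure equality saying that $\tau$ has exactly $|D_\tau|$ elements if $|D_\tau|<m$, and at least $m$ elements otherwise.
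\end{itemize}
The truth value of $\chi$ does not depend on the world, so $\chi\to\Box\chi$ is always true.

Suppose that $\chi\land s\ne t$ holds under $v'$ at a world with algebra $A'$ in an opaque model with domain $D'$. Let $X\subseteq D'$ be the set of values there of the subterms of $s$ and $t$. For each sort $\tau$,
\[
|X\cap D'_\tau|\le\min(m,|D'_\tau|)=\min(m,|D_\tau|).
\]
On the variables of $s$ and $t$, the correspondence $v'(x)\mapsto v(x)$ is well defined and injective. It therefore extends to a sort-preserving injection $h\colon X\to D$. Choose an algebra $A$ on $D$ such that $f^A(h(\bar d))=h(f^{A'}(\bar d))$ whenever $\bar d$ and $f^{A'}(\bar d)$ lie in $X$, treating constants as nullary function symbols. For every subterm $r$ of $s$ or $t$, the value of $r^v$ in $A$ is the $h$-image of the value of $r^{v'}$ in $A'$. Thus $A$ separates $s^v$ from $t^v$, contrary to $s^v\equiv t^v$.
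\end{proof}

\begin{proposition}\label{prop:coh}
An opaque $\Lambda$-model in which all theorems of $\SL$ are true is $\varphi$-coherent for every $\varphi$.
\end{proposition}

\begin{proof}
It suffices to show that membership in $V(P,w)$ is preserved when one component $a$ of a tuple is replaced by $b$ with $a\approx^n_wb$. Choose $v$, $s$, $t$ and an atom $\alpha$ so that $a=s^v$ and $b=t^v$, and so that the two membership statements are expressed by $\alpha(s/z)$ and $\alpha(t/z)$ under $v$. Take $\chi$ from Proposition~\ref{prop:inv}. By $\ax{INV}$, the formula $\chi\to(\alpha(s/z)\to\alpha(t/z))$ is a theorem of $\SL$, and $\chi$ holds at $w$ under $v$.
\end{proof}

We now show that coherence is all that is needed to simulate an opaque model by an ordinary one. The substitution used depends only on the formula.

\begin{definition}[Test Substitution]
Let $n=\mathrm{md}(\varphi)$, and let $P_1(\bar t_1),\dots,P_l(\bar t_l)$ be the atomic subformulas of $\varphi$ other than equations. Let $\bar y_j$ list the variables of $\bar t_j$, and choose distinct new relation symbols $Q_j$ whose argument sorts match $\bar y_j$. The \emph{test substitution} $\sigma_\varphi$ assigns to each relation symbol $P$ of $\varphi$ the formula
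\[
\psi_P(\bar z):=\bigvee_{j\,:\,P_j=P}\exists\bar y_j\big(Q_j(\bar y_j)\land\Box^{\le2n+2}\,\bar z=\bar t_j\big).
\]
Here $\bar z$ are new variables, and $\bar z=\bar t_j$ is the conjunction of the componentwise equations.
\end{definition}

\begin{proposition}\label{prop:real}
If $\sigma_\varphi\varphi$ is valid over the $\Lambda$-frames, then $\varphi$ is true in every $\varphi$-coherent opaque $\Lambda$-model.
\end{proposition}

\begin{proof}
Let $N$ be such an opaque model, let $w_0$ be a world of $N$, and let $n=\mathrm{md}(\varphi)$. We unravel $N$ from $w_0$, as in \cite[Section~4.5]{BRV}, and place a copy of every algebra on $D$ at each path of rank greater than $n$.

\emph{The frame.} Let $T$ be the set of paths from $w_0$. For each agent $i$, let $G_i$ consist of the pairs $(p,q)$ such that $q$ extends $p$ by one $i$-step. Let $S_i$ be the least relation on $T$ that includes $G_i$ and is reflexive, symmetric, transitive and Euclidean as far as $\Lambda$ requires. If $R_i$ is serial, so is $S_i$. We claim that
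\begin{equation}\label{eq:forth}
pS_iq\quad\text{implies}\quad\en(p)\,R_i\,\en(q)\ \text{ and }\ \rk(q)\le\rk(p)+1.
\end{equation}
The first part holds because $\{(p,q)\mid\en(p)R_i\en(q)\}$ includes $G_i$ and has the required properties. For the second, suppose first that $\Lambda$ contains neither $\ax 4$ nor $\ax 5$. Then $S_i$ lies within the reflexive and symmetric closure of $G_i$, and we are done. Otherwise, let $p^{-i}$ be $p$ without its last block if that block belongs to $i$, and let $p^{-i}=p$ if not. The condition $p^{-i}=q^{-i}$ defines an equivalence relation that includes $G_i$, and hence $S_i$. So $pS_iq$ gives $\rk(q)\le\rk(q^{-i})+1=\rk(p^{-i})+1\le\rk(p)+1$.

Take as worlds all pairs $(p,B)$ with $p\in T$ and $B$ an algebra on $D$. Let $(q,C)$ be an $i$-successor of $(p,B)$ iff $pS_iq$. This is a $\Lambda$-frame with domain $D$.

\emph{The model.} Define an ordinary model $M$ on this frame. The algebra at $(p,B)$ is $A_{\en(p)}$ if $\rk(p)\le n$, and is $B$ otherwise. Writing $\bar t_j[\bar d]$ for the tuple of $D$-terms obtained by replacing $\bar y_j$ with $\bar d$, put
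\[
I(Q_j,(p,B))=\{\bar d\mid\bar t_j[\bar d]\in V(P_j,\en(p))\}.
\]
The other relation symbols are interpreted arbitrarily.

\emph{Claim 1.} If $\rk(p)\le n$ and two $D$-terms $a,b$ have the same value at all worlds of $M$ reachable from $(p,B)$ in at most $2n+2$ steps, then $a\approx^n_{\en(p)}b$.

Suppose first that some extension $q$ of $p$ by at most $2n+2$ steps has rank greater than $n$. Then $q\ne p$. So for every algebra $C$ the world $(q,C)$ is reachable from $(p,B)$ in at most $2n+2$ steps, and it carries the algebra $C$. Hence $a\equiv b$.

Suppose instead that all such extensions have rank at most $n$. By Proposition~\ref{prop:shallow}(1), the world $\en(p)$ is $n$-shallow. By Proposition~\ref{prop:shallow}(2), every world $u$ reachable from it is $\en(q)$ for an extension $q$ of $p$ by at most $2n$ steps. The world $(q,B)$ carries $A_u$, so $a$ and $b$ have the same value at $u$. This proves Claim~1.

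\emph{Claim 2.} For every subformula $\eta$ of $\varphi$, every valuation $v$ and every world $(p,B)$ with $\rk(p)+\mathrm{md}(\eta)\le n$,
\[
M,(p,B)\models_v\sigma_\varphi\eta\quad\text{iff}\quad N,\en(p)\models_v\eta.
\]
We use induction on $\eta$. The worlds $(p,B)$ and $\en(p)$ carry the same algebra, which settles the case of equations. Connectives and quantifiers are immediate.
\begin{itemize}
\item Let $\eta$ be $P_j(\bar t_j)$. If it holds in $N$, then the disjunct of $\sigma_\varphi\eta$ with index $j$ holds in $M$, with witnesses $v(\bar y_j)$. Conversely, suppose that the disjunct with index $k$ holds, with witnesses $\bar d$. Then $P_k=P_j$ and $\bar t_k[\bar d]\in V(P_j,\en(p))$. By Claim~1, the tuples $\bar t_j^{\,v}$ and $\bar t_k[\bar d]$ are componentwise $\approx^n_{\en(p)}$-related. Both consist of $\varphi$-terms, so coherence gives $\bar t_j^{\,v}\in V(P_j,\en(p))$.
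\item Let $\eta$ be $K_t\gamma$. The term $t$ denotes the same agent $i$ at $(p,B)$ and at $\en(p)$. By \eqref{eq:forth} and $G_i\subseteq S_i$, the map $(q,C)\mapsto\en(q)$ sends the $i$-successors of $(p,B)$ onto those of $\en(p)$. Again by \eqref{eq:forth}, each such $q$ satisfies $\rk(q)+\mathrm{md}(\gamma)\le n$, so the inductive hypothesis applies.
\end{itemize}
This proves Claim~2. Since $\sigma_\varphi\varphi$ is true in $M$, the claim for $\eta=\varphi$ and $p=(w_0)$ gives $N,w_0\models_v\varphi$ for all $v$.
\end{proof}

\begin{theorem}[Schematic Completeness of $\SL$]\label{thm:main}
For every $\Lambda\subseteq\{\ax D,\ax T,\ax B,\ax 4,\ax 5\}$ and every formula $\varphi$, the following are equivalent.
\begin{enumerate}
\item $\varphi$ is provable in $\SL$.
\item $\varphi$ is schematically valid over the $\Lambda$-frames.
\item $\sigma_\varphi\varphi$ is valid over the $\Lambda$-frames.
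\end{enumerate}
In particular, schematic validity over the $\Lambda$-frames is recursively enumerable and reduces in polynomial time to validity over them.
\end{theorem}

\begin{proof}
Proposition~\ref{prop:sound} gives $1\Rightarrow2$, and $2\Rightarrow3$ is trivial. If $\varphi$ is unprovable, then by Proposition~\ref{prop:henkin} it fails in an opaque $\Lambda$-model of all theorems of $\SL$. This opaque model is $\varphi$-coherent by Proposition~\ref{prop:coh}, so $\sigma_\varphi\varphi$ is not valid by Proposition~\ref{prop:real}. Finally, $\sigma_\varphi\varphi$ can be written down in polynomial time from its definition.
\end{proof}

\section{Limits of Axiomatizability}
\label{sec:limits}

In this section, we first show that $\ax{INV}$ cannot be traded for finitely many axiom schemes. We represent a scheme by a formula, whose relation symbols act as metavariables for formulas and whose constants and function symbols act as metavariables for terms.

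\begin{definition}[Finite Axiomatizability]
An \emph{instance} of a formula is obtained from it by finitely many operations of the following kinds, all respecting sorts and avoiding capture:
\begin{enumerate}
\item simultaneously replacing relation symbols $P$ by formulas $\psi_P(\bar z)$;
\item simultaneously replacing constants and function symbols $f$ by terms $t_f(\bar z)$;
\item substituting variables for free variables.
\end{enumerate}
Here $\psi_P$ and $t_f$ may have free variables besides $\bar z$, called \emph{parameters}. The schematic validities over the $\Lambda$-frames are \emph{finitely axiomatizable} if they are exactly the theorems of $\EL$ extended, as further axioms, by all instances of finitely many formulas.
\end{definition}

\begin{proposition}\label{prop:inst}
If $\varphi$ is true in all opaque models on a frame $F$, then so is every instance of $\varphi$.
\end{proposition}

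\begin{proof}
It suffices to consider one operation, and the third kind only changes the valuation. Let $\varphi'$ arise by an operation of one of the other kinds. Fix an opaque model $N$ on $F$ and a valuation $v$. In each $\psi_P$ or $t_f$, replace the parameters by their values under $v$; satisfaction extends in the obvious way to formulas containing elements of $D$ as names. We define an opaque model $N'$ on $F$.

For the first kind, keep the algebras and put $V'(P,w)=\{\bar a\mid N,w\models\psi_P(\bar a/\bar z)\}$. For the second, let $A'_w$ interpret $f$ by the operation that $t_f$ defines in $A_w$. Put $V'(P,w)=\{\bar a\mid\bar a^*\in V(P,w)\}$, where $\bar a^*$ results from carrying out the replacement in $\bar a$.

In both cases, an induction on $\varphi$, for all valuations that agree with $v$ on the parameters, shows that $\varphi'$ holds at $w$ in $N$ iff $\varphi$ holds at $w$ in $N'$. Since $\varphi$ is true in $N'$, the claim follows.
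\end{proof}

\begin{theorem}\label{thm:nfa}
For every $\Lambda\subseteq\{\ax D,\ax T,\ax B,\ax 4,\ax 5\}$, the schematic validities of the term-modal language over the $\Lambda$-frames are not finitely axiomatizable.
\end{theorem}

\begin{proof}
Suppose that the instances of a finite set $\Sigma$ axiomatize them. Then every member of $\Sigma$ is schematically valid. Choose $m\ge2$ at least twice the length of every term occurring in $\Sigma$. Let $F$ have $m$ agents, $m$ objects and one world $w$, with $wR_iw$ for all $i$. This is a $\Lambda$-frame. Since two agents can alternate forever, $w$ is not $n$-shallow for any $n$.

Let $\varphi\in\Sigma$, and let $a,b$ be distinct $\varphi$-terms. Together they have at most $m$ subterms. So there is a sort-preserving injection $h$ from these subterms into $D$ that fixes those which are elements of $D$. Choose an algebra $A$ with
\[
f^A(h(a_1),\dots,h(a_k))=h(f(a_1,\dots,a_k))
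\]
for every such subterm $f(a_1,\dots,a_k)$, including constants. This is possible because $h$ is injective. In $A$, the terms $a$ and $b$ have the distinct values $h(a)$ and $h(b)$, so $a\not\equiv b$.

Thus $\approx^n_w$ is the identity on $\varphi$-terms, and every opaque model on $F$ is $\varphi$-coherent. By Propositions~\ref{prop:real} and~\ref{prop:inst}, all instances of members of $\Sigma$ are true in all opaque models on $F$. The same then holds for all theorems of the extended system. But the schematic validity $\varepsilon_m$ of Example~\ref{ex:laws} fails on $F$ when $v(x)=d$ and $V(P,w)=\{f^m(d)\}$.
\end{proof}

Sawasaki~\cite{Saw24} points out that the unprovability of \eqref{eq:saw} does not depend on having term-indexed operators. The same is true of Theorem~\ref{thm:main}, but only partly of Theorem~\ref{thm:nfa}. Let $\mathcal L_\Box$ be the ordinary first-order modal language with one sort, equality, one operator $\Box$, and infinitely many non-logical symbols of every type. It is interpreted on constant-domain frames with one relation $R$, with constants and function symbols non-rigid. Its systems $\EL$ and $\SL$ are obtained by writing $\Box$ for every $K_t$ and deleting $\ax{DD}$ and $\ax{RI}$.

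\begin{theorem}\label{thm:foml}
Theorem~\ref{thm:main} holds for $\mathcal L_\Box$. The schematic validities of $\mathcal L_\Box$ over the $\Lambda$-frames are finitely axiomatizable iff $\Lambda$ contains $\ax 4$ or $\ax 5$.
\end{theorem}

\begin{proof}
Read the preceding proofs with $R$ in place of the family $(R_i)$, so that all steps of a path have the same label, and omit the steps that evaluate indices. Only the sentence $\sh_n$ has to be changed, and only when $\Lambda$ contains $\ax 4$ or $\ax 5$. Every path then has rank at most one, so we take $\sh_0:=\Box\bot$ and $\sh_n:=\neg\bot$ for $n\ge1$. This proves the first statement.

If $\Lambda$ contains neither $\ax 4$ nor $\ax 5$, a reflexive point is not $n$-shallow for any $n$. The proof of Theorem~\ref{thm:nfa} then applies with a domain of $m$ elements.

Otherwise $R^3\subseteq R^2$, so every reachable world is reachable in at most two steps. The instances of $\Box^{\le2}c=c'\to(P(c)\to P(c'))$ are the formulas
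\[
\Box^{\le2}s=t\to(\varphi(s/z)\to\varphi(t/z)),
\]
and these are schematically valid by Proposition~\ref{prop:local}. They make $\ax{INV}$ derivable, since its premises yield $\chi\to\Box^{\le2}s=t$ by $\ax K$ and $\ax{KG}$. By the first statement, they therefore axiomatize the schematic validities.
\end{proof}

We return to the two-sorted language. In Proposition~\ref{prop:real}, a world could have as many successors as we needed. If there are finitely many agents and each has finitely many successors at each world, a formula can distinguish only finitely many agent-valued terms. Quantifying over substitutions then allows us to express finiteness.

Let $\mathcal C_\Lambda$ be the class of $\Lambda$-frames in which every world has at most two $R_i$-successors for each agent $i$.

\begin{theorem}\label{thm:pi}
For every $\Lambda\subseteq\{\ax D,\ax T,\ax B,\ax 4,\ax 5\}$, validity over $\mathcal C_\Lambda$ is recursively enumerable, whereas schematic validity over $\mathcal C_\Lambda$ is $\Pi^0_2$-complete, even for sentences without modal operators. In particular, the latter has no recursive axiomatization.
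\end{theorem}

\begin{proof}
The class $\mathcal C_\Lambda$ is defined by a first-order sentence about agents and worlds. So validity over it is recursively enumerable, by the standard translation into many-sorted first-order logic. Since substitutions are finite objects, schematic validity is in $\Pi^0_2$.

Let $\mathcal W_e$ be the $e$-th recursively enumerable set. The set of $e$ for which $\mathcal W_e$ is infinite is $\Pi^0_2$-complete \cite[Ch.~IV]{Soare}. Let $\omega_e(x)$ be a $\Sigma_1$-formula of arithmetic defining $\mathcal W_e$, obtained effectively from $e$. Form the conjunction of the axioms of Robinson arithmetic and $\forall x(\omega_e(x)\to U(x))$, where $U$ is a new unary relation symbol. Replace the arithmetical operations by their graphs, adding axioms that these are graphs of total functions. Call the resulting sentence $\theta_e$, with all variables of sort $\obj$. Then
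\begin{equation}\label{eq:fin}
\text{$\theta_e$ has a classical model in which $U$ is finite}\quad\text{iff}\quad\text{$\mathcal W_e$ is finite.}
\end{equation}
From right to left, use the standard model with $U=\mathcal W_e$. From left to right, recall that Robinson arithmetic proves all true $\Sigma_1$-sentences and proves distinct numerals unequal.

Take a function symbol $g$ from objects to agents and a new relation symbol $P$ with argument sorts $\agt,\obj$. Let $\Phi_e$ be the conjunction of $\theta_e$, a sentence of pure equality saying that there are at most two agents, and
\begin{equation}\label{eq:inj}
\forall y\forall y'\big(U(y)\land U(y')\to(P(g(y),y')\leftrightarrow y=y')\big).
\end{equation}
We show that some $\sigma\Phi_e$ is satisfiable over $\mathcal C_\Lambda$ iff $\mathcal W_e$ is finite. It follows that $\neg\Phi_e$ is schematically valid iff $\mathcal W_e$ is infinite, as required.

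Suppose that $\sigma\Phi_e$ holds at a world $w$ of a model on a frame in $\mathcal C_\Lambda$. Interpret each relation symbol $Q$ of $\theta_e$ by the relation that $\sigma(Q(\bar y))$ defines at $w$. Since $\theta_e$ has no modal operators and no terms other than variables, this gives a classical model of $\theta_e$ on $D_\obj$. Let $\psi_P(z,y')$ be $\sigma(P(z,y'))$, and let $X$ be the set of worlds reachable from $w$ in at most $\mathrm{md}(\psi_P)$ steps. There are at most two agents, so $X$ is finite. Suppose that $o,o'\in U$ and that $g(o)=g(o')$ at every world in $X$. By the $\sigma$-image of \eqref{eq:inj}, the formula $\psi_P(g(o'),o')$ holds at $w$. By Proposition~\ref{prop:local}, so does $\psi_P(g(o),o')$, and hence $o=o'$. Therefore $|U|\le2^{|X|}$, and $\mathcal W_e$ is finite by \eqref{eq:fin}.

Conversely, suppose that $\mathcal W_e$ is finite, and take a classical model of $\theta_e$ with $U=\{o_1,\dots,o_n\}$. Let $D_\obj$ be its domain, let $D_\agt=\{i_0,i_1\}$, and let $W=\{0,\dots,n\}$. Let $R_{i_0}$ and $R_{i_1}$ be the equivalence relations on $W$ induced by the partitions
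\[
\{0,1\},\{2,3\},\dots\qquad\text{and}\qquad\{0\},\{1,2\},\{3,4\},\dots,
\]
respectively. This frame is in $\mathcal C_\Lambda$, and all its worlds are reachable from $0$ in at most $n$ steps. At every world, interpret the symbols of $\theta_e$ as in the classical model. At a world $k\ge1$, let $g$ send $o_k$ to $i_1$ and every other object to $i_0$. At world $0$, let $g$ be arbitrary. Let $\sigma$ replace only $P$, by
\[
\psi_P(z,y'):=\Box^{\le n}\,z=g(y').
\]
For $o,o'\in U$, the formula $\Box^{\le n}g(o)=g(o')$ holds at $0$ iff $o=o'$. So $\sigma\Phi_e$ holds at $0$.
\end{proof}

\section{Conclusion}

We have axiomatized the laws of term-modal logic with non-rigid terms that hold for arbitrary definable predicates, over all frame classes given by $\ax D$, $\ax T$, $\ax B$, $\ax 4$ and $\ax 5$. Beyond the equality axioms, one principle suffices: terms may be interchanged when their identity follows from a condition preserved along accessibility. In the term-modal language this principle cannot be given by finitely many axiom schemes, and once each agent is limited to two successors no effective system captures the schematic validities.

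Two questions remain. The first is to characterize the elementary classes of frames for which $\ax{INV}$ suffices; Theorems~\ref{thm:main} and~\ref{thm:pi} give examples on both sides. The second concerns the dynamic language of \cite{LAR}. There a substituted formula may contain action modalities that change the accessibility relations, so our soundness argument for $\ax{INV}$ would have to be reconsidered.

\end{document}
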